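# Predicting Graded Partial Orders from Pairwise Preferences within a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning by pairwise comparison estimates each preference separately and must then combine the estimates into a transitive relation. We study this second step for *graded* preferences, which admit ties, incomparable labels and degrees of strength, and which are modeled by min-transitive valued relations. Given an arbitrary valued relation, our algorithm finds in deterministic polynomial time a min-transitive one whose $\ell_1$ distance from it is at most 21 times the minimum. The factor is 25 if antisymmetry is required as well. Neither factor depends on the number of labels or of grades. Guarantees of this kind were known for symmetric relations, where the problem is that of fitting an ultrametric.

The result rests on a combinatorial theorem: while a reflexive relation $E$ grows, one can maintain online a growing preorder that always differs from $E$ in at most $20\,|(E\circ E)\setminus E|$ pairs. If the true preferences are min-transitive, the $\ell_1$ loss of our prediction is at most 22 times the total absolute error of the pairwise learners. Finally, we show that the fitting problem has no polynomial-time approximation scheme unless P = NP.

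## 1. Introduction

Preferences are often more complicated than a ranking. A person may like two alternatives equally, decline to compare two others, and hold some preferences much more strongly than the rest. Preference modeling has long represented all three phenomena by valued relations that are *min-transitive* (Zadeh, 1971; Fodor and Roubens, 1994). Such a relation is a nested family of preorders, one for each degree of strength.

In machine learning, a standard way to predict preferences is *ranking by pairwise comparison* (Brinker et al., 2007). One model is trained for each pair of labels, and a second step turns the predictions into a ranking. Brinker et al. analyze the risk of this step and show that exact pairwise probabilities satisfy a weak form of transitivity. They close by asking for an extension to ties and partial orders.

The first step extends without difficulty, but the second does not. Voting always produces a total preorder, and transitive closure can multiply the number of errors by a factor linear in the number of labels. What is needed is a min-transitive relation *close* to the predictions.

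For symmetric relations, this is the classical problem of fitting an ultrametric. Its constant-factor approximability in the $\ell_1$ norm was established by Cohen-Addad et al. (2024), and the factor was reduced to 25.7846 by An et al. (2025). Both algorithms merge clusters around cores of small diameter. An asymmetric relation need not contain any clusters, and we know of no earlier constant-factor guarantee for asymmetric relations with an unbounded number of grades.

This paper provides such a guarantee (Theorem 3). Its main ingredient is an online procedure that follows a growing relation with a growing preorder (Theorem 2). The procedure never retracts a preference. Nevertheless, its error is always bounded in terms of the intransitivity of the *current* relation, so errors do not accumulate from one grade to the next.

Section 2 states the learning problem, and Section 3 describes the algorithm. Section 4 analyzes its complexity, approximation quality and risk, and identifies some inherent limitations. Related work is discussed in Section 5.

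### 1.1 Notation

Let $\mathcal L$ be a set of $m$ labels. For a relation $E\subseteq\mathcal L\times\mathcal L$, we read $(u,v)\in E$ as "$u$ is at least as good as $v$". The *columns* and *rows* of $E$ are
$$Ez=\{u:(u,z)\in E\},\qquad uE=\{z:(u,z)\in E\}.$$
The relation $E\circ E$ consists of all $(u,w)$ such that $(u,v),(v,w)\in E$ for some $v$. A *preorder* is a reflexive and transitive relation, and a *partial order* is an antisymmetric preorder. The *defect* of a reflexive relation is
$$\delta(E)=|(E\circ E)\setminus E|.$$
A *chain* is a sequence of relations $E_1\subseteq\dots\subseteq E_T$. We identify a relation with its indicator function and write $\triangle$ for symmetric difference.

A *valued relation* is a map $G:\mathcal L\times\mathcal L\to[0,1]$ with $G(u,u)=1$ for all $u$. Inputs to algorithms have rational values. For $0<\alpha\le1$, the *cut* $G_\alpha$ is the set of pairs with $G(u,v)\ge\alpha$. Distances are measured by
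$$\|G-U\|=\sum_{u,v}|G(u,v)-U(u,v)|=\int_0^1|G_\alpha\triangle U_\alpha|\,d\alpha. \tag{1}$$

## 2. Learning Graded Preferences

### 2.1 Graded Preorders and Partial Orders

A valued relation $U$ is a *graded preorder* if
$$U(u,w)\ \ge\ \min\{U(u,v),U(v,w)\}\qquad\text{for all }u,v,w.$$
Equivalently, all its cuts are preorders. It is a *graded partial order* if all its cuts are partial orders. Rankings, rankings with ties and ordinary partial orders are special cases with values in $\{0,1\}$.

In the learning problem, every instance $x$ is associated with a random graded preorder $Y$, and a prediction $U$ incurs the loss $\|U-Y\|$. The pairwise approach trains one regression model for each entry $Y(u,v)$. For a query instance, these models produce a valued relation $G$, which need not be transitive in any sense. This leaves the task shown in Figure 1. Table 1 places it among its special cases.

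> **Given:**
> - a set $\mathcal L$ of labels
> - an arbitrary valued relation $G$ on $\mathcal L$
>
> **Find:**
> - a graded preorder, or a graded partial order, $U$ that minimizes $\|U-G\|$

*Figure 1: Fitting graded preferences*

| | values in $\{0,1\}$ | arbitrarily many grades |
|---|---|---|
| symmetric relations | correlation clustering (Bansal et al., 2004) | ultrametric fitting (Cohen-Addad et al., 2024) |
| arbitrary relations | transitivity editing (Weller et al., 2012) | **this work** |

*Table 1: Four problems of fitting a transitive relation*

### 2.2 Closure and Separate Repair of the Cuts

The transitive closure can be far from optimal. Suppose that $k$ labels are preferred to a label $v$, that $v$ is preferred to $k$ others, and that there are no further preferences. The closure inserts $k^2$ pairs, whereas $k$ deletions suffice.

The problem also does not decompose into separate problems for the cuts. Take labels $u,v,a_1,\dots,a_k$. Put $G(u,v)=1$ and $G(a_i,u)=1/k$, and let all other off-diagonal values be zero. The cuts above $1/k$ are preorders, and the remaining cuts become preorders when $(u,v)$ is deleted. Repairing the cuts separately thus costs $1/k$ in (1).

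On the other hand, a graded preorder with $U(u,v)=s$ pays at least $\min\{1/k,s\}$ on the two pairs $(a_i,u)$ and $(a_i,v)$ together. Its distance from $G$ is therefore at least $1-s+\min\{1,ks\}\ge1$. Requiring the cuts to be nested raises the optimum by a factor of at least $m-2$.

## 3. Fitting Graded Preferences by Growing a Preorder

The algorithm builds the cuts of $U$ from the strongest preferences to the weakest. It maintains a preorder $R$ and a list $\Lambda$ of the off-diagonal pairs of $R$, in the order of their insertion. Accepting a new pair also commits it to all pairs that then follow by transitivity. The list is used to decide which commitments are safe.

The basic operation is the *forward scan* of $\Lambda$ for a set $A\subseteq\mathcal L$. Each label in $A$ starts with charge $-1$, and each label outside $A$ with charge $+2$. The pairs of $\Lambda$ are read in order. When $(u,v)$ is read, $u$ *sends* one unit of charge to $v$, provided that the charge of $u$ is positive and that of $v$ is negative. In terms of the final charges $q$, put
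$$f^-(A)=\{v:q(v)<0\},\qquad f^+(A)=\{v:q(v)\le0\}.$$

Charges only move toward zero, so $f^-(A)\subseteq A\subseteq f^+(A)$. A label of $A$ receives at most once, and $f^-(A)$ consists of those that never receive. A label outside $A$ belongs to $f^+(A)$ exactly if it sends twice.

The *backward scan* reads the list in the same order but treats each $(u,v)$ as $(v,u)$. It defines sets $b^-(A)$ and $b^+(A)$ in the same way.

We apply these operations to a relation $E$, first to columns and then to rows. For either sign, let $C^\pm(E)$ be the relation whose column $z$ is $f^\pm(Ez)$. Let $E^\pm$ be the relation whose row $u$ is $b^\pm(u\,C^\pm(E))$. Thus
$$E^-\subseteq C^-(E)\subseteq E\subseteq C^+(E)\subseteq E^+ .$$
The procedure GROW in Figure 2 accepts the pairs of $E^-$.

> **Input:** a chain $E_1\subseteq\dots\subseteq E_T$ of reflexive relations
>
> Start with the identity relation $R$ and the empty list $\Lambda$. In stage $t=1,\dots,T$:
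> 1. Compute $E_t^-$ from the current list.
> 2. If $E_t^-\subseteq R$, output $R_t=R$ and end the stage.
> 3. Otherwise, choose any $(c,d)\in E_t^-\setminus R$ and form the *batch* $(Rc\times dR)\setminus R$. Add it to $R$, append its pairs to $\Lambda$ in any order, and return to step 1.

*Figure 2: The procedure GROW*

To fit a valued relation $G$, we first obtain a suitable chain from a linear program. Let $1=\alpha_1>\dots>\alpha_T>0$ be the positive values of $G$, and let $\alpha_{T+1}=0$. Put $D_t=G_{\alpha_t}$ and $\omega_t=\alpha_t-\alpha_{t+1}$. The program asks for valued relations $p_1\le\dots\le p_T$ that minimize
$$\sum_{t=1}^T\omega_t\,\|p_t-D_t\| \tag{2}$$
subject to
$$p_t(u,w)\ \ge\ p_t(u,v)+p_t(v,w)-1\qquad\text{for all }t,u,v,w. \tag{3}$$
The objective is linear because $D_t$ has values in $\{0,1\}$. This is the directed version of the program of Ailon and Charikar (2011). Constraint (3) is the Łukasiewicz transitivity that Brinker et al. (2007, Theorem 6) derive for pairwise probabilities.

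The complete algorithm, FIT, solves this program and considers each value $\theta>1/2$ taken by some $p_t$. It runs GROW on the chain
$$E_t=\{(u,v):p_t(u,v)\ge\theta\} \tag{4}$$
and forms $U=\sum_t\omega_tR_t$. Among these candidates, it returns the one closest to $G$.

The *antisymmetric variant* of FIT makes two changes:

- The program also requires $p_T(u,v)+p_T(v,u)\le1$ for $u\ne v$.
- After GROW, the labels are sorted by their vote vectors $(|uR_T|,\dots,|uR_1|)$ in decreasing lexicographic order, with ties broken arbitrarily. Each $R_t$ is replaced by the set $P_t$ of its pairs $(u,v)$ such that $u=v$ or $u$ precedes $v$.

## 4. Formal Analysis

We begin with the running time (Section 4.1). The main results are proved in Section 4.2 and applied to risk minimization in Section 4.3. Section 4.4 treats symmetric relations, and Section 4.5 shows what cannot be achieved.

### 4.1 Complexity

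**Theorem 1** *GROW takes $\mathcal O((m^2+T)m^3)$ steps. Both variants of FIT run in deterministic polynomial time.*

**Proof:** Computing $E_t^-$ takes $2m$ scans of a list of length at most $m^2$. Each such computation either ends a stage or is followed by a strict increase of $R$, so there are at most $m^2+T$ of them. In FIT we have $T\le m^2$, the linear program has polynomial size, and at most $Tm^2$ thresholds are tried. $\square$

### 4.2 Approximation Quality

#### 4.2.1 Preliminaries

**Lemma 1** *For any list $\Lambda$ and sets $A\subseteq B\subseteq\mathcal L$:*

*(a) $f^+(A)\subseteq f^+(B)$, $f^-(A)\subseteq f^-(B)$, and $|f^-(B)\setminus f^-(A)|\le3|B\setminus A|$.*

*(b) If $v\in f^-(A)$, and if $u=v$ or $(u,v)$ occurs in $\Lambda$, then $u\in f^+(A)$.*

*(c) Appending pairs to $\Lambda$ removes no label from $f^+(A)$.*

*The same holds for $b^\pm$, with $(v,u)$ in place of $(u,v)$ in (b).*

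**Proof:** (a) Run the scans for $A$ and $B$ side by side, with integer charges $q$ and $q'$ respectively. Initially $q\ge q'$ at every label. We check that reading a pair $(u,v)$ preserves this. It is clear if a unit is sent in both scans or in neither.

If a unit is sent only in the scan for $A$, then $q'(v)\le q(v)<0$. Since nothing is sent in the other scan, $q'(u)\le0\le q(u)-1$. If a unit is sent only in the scan for $B$, then $q(u)\ge q'(u)>0$, and hence $q(v)\ge0\ge q'(v)+1$. In both cases $q\ge q'$ survives the transfer.

This proves the two inclusions. Total charge is conserved, so $\sum_v(q(v)-q'(v))=3|B\setminus A|$ at the end. All terms are nonnegative, and each label of $f^-(B)\setminus f^-(A)$ contributes at least one.

(b) The case $u=v$ is immediate. Otherwise, note that the charge of $v$ is negative throughout the scan. If the final charge of $u$ were positive, it would have been positive throughout. Then $u$ would have sent to $v$, a contradiction.

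(c) A nonpositive charge never becomes positive.

The backward scan is the forward scan of another list, so the same arguments apply to it. $\square$

**Lemma 2** *GROW outputs a chain of preorders. Every pair added in stage $s$ belongs to $E_s^+$, computed from the list just before the batch of that pair. For the list at the end of stage $t$,*
$$E_t^-\subseteq R_t\subseteq E_t^+. \tag{5}$$

**Proof:** If $R$ is a preorder, then $R\cup(Rc\times dR)$ is the transitive closure of $R\cup\{(c,d)\}$. This proves the first assertion.

Let $(c,d)\in E_s^-$ be the chosen pair, and let $(w,c),(d,y)\in R$. By Lemma 1(b), $c\in f^-(E_sz)$ implies $w\in f^+(E_sz)$ for every $z$. In other words, $c\,C^-(E_s)\subseteq w\,C^+(E_s)$. Since $d\in b^-(c\,C^-(E_s))$, the backward versions of Lemma 1(b) and 1(a) give
$$y\in b^+(c\,C^-(E_s))\subseteq b^+(w\,C^+(E_s)).$$
Hence $(w,y)\in E_s^+$.

By Lemma 1(a) and (c), $E^+$ can only grow when $E$ is enlarged or the list is extended. As the diagonal lies in $E_t$, this gives $R_t\subseteq E_t^+$. The other inclusion is the stopping condition. $\square$

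#### 4.2.2 Chains of Relations

By (5), it suffices to show that the scans change little. This is false for an arbitrary list, but it holds for the lists that GROW produces.

**Lemma 3** *Consider the list at the end of stage $t$. Let $A\subseteq B\subseteq\mathcal L$ and $k=|B\setminus A|$. If $E_tv\subseteq B$ for all $v\in A$, then*
$$|f^+(B)\setminus B|\le k,\qquad |f^+(B)\setminus f^+(A)|\le2k,\qquad |A\setminus f^-(A)|\le4k. \tag{6}$$
*If instead $vE_t\subseteq B$ for all $v\in A$, then (6) holds with $b^\pm$ in place of $f^\pm$.*

**Proof:** Consider any partition of $\mathcal L$ into sets $W,X,Z$ such that $E_t$ contains no pair of $W\times Z$. We first prove the following property.

> **(S)** Let $(w,y)\in W\times Z$ occur in the list. Then, for the part of the list that precedes its batch, $w\in f^+(X\cup Z)$ or $y\in b^+(W\cup X)$.

Suppose the pair was added in stage $s\le t$, and perform all scans on that part of the list. Assume $w\notin f^+(X\cup Z)$. For $z\in Z$ we have $E_sz\subseteq X\cup Z$, so $w\notin f^+(E_sz)$ by Lemma 1(a). Hence $w\,C^+(E_s)\subseteq W\cup X$. By Lemma 2, $(w,y)\in E_s^+$, and therefore $y\in b^+(W\cup X)$. This proves (S).

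Now use the whole list, and put
$$L=W\cap f^+(X\cup Z),\qquad M=Z\cap b^+(W\cup X).$$
In the forward scan for $X\cup Z$, all senders lie in $W$. Suppose that $w$ sends to some $y\in Z$. The charge of $w$ is positive at that moment, so it was positive before the batch of $(w,y)$ was read. By (S) and Lemma 1(c), $y\in M$. Thus every receiver lies in $X\cup M$.

Likewise, suppose that $y\in Z$ sends to $w\in W$ in the backward scan for $W\cup X$. The charge of $y$ was positive before the batch of $(w,y)$ was read, so $w\in L$ by (S) and Lemma 1(c). Thus every receiver in this scan lies in $X\cup L$.

Each label of $L$ sends twice in the first scan, and each label of $M$ sends twice in the second. Within a scan, no label receives twice. Consequently,
$$2|L|\le|X|+|M|,\qquad 2|M|\le|X|+|L|.$$
The inequality belonging to the larger of $L$ and $M$ yields
$$|L|\le|X|,\qquad |M|\le|X|. \tag{7}$$

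For the first assertion of the lemma, take $Z=A$, $X=B\setminus A$ and $W=\mathcal L\setminus B$. Then $f^+(B)\setminus B=L$, which gives the first bound in (6). The second follows because $A\subseteq f^+(A)$. The set $A\setminus f^-(B)$ consists of the receivers in $Z$, so it is contained in $M$. By (7) and Lemma 1(a),
$$|A\setminus f^-(A)|\le|A\setminus f^-(B)|+|f^-(B)\setminus f^-(A)|\le k+3k.$$

For the second assertion, take $W=A$, $X=B\setminus A$ and $Z=\mathcal L\setminus B$. Then $b^+(B)\setminus B=M$ and $A\setminus b^-(B)\subseteq L$, and the same calculation applies. $\square$

The initial charge $+2$ matters here. Each of $L$ and $M$ can contribute to the other, but only at half its size. This is why (7) holds regardless of the number of earlier stages.

**Theorem 2** *Let $E_1\subseteq\dots\subseteq E_T$ be reflexive relations. GROW computes preorders $R_1\subseteq\dots\subseteq R_T$, where $R_t$ depends only on $E_1,\dots,E_t$, such that for every $t$,*
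$$|E_t\setminus R_t|\le16\,\delta(E_t),\qquad |R_t\setminus(E_t\circ E_t)|\le3\,\delta(E_t).$$
*In particular, $|R_t\triangle E_t|\le20\,\delta(E_t)$.*

**Proof:** Fix $t$ and the list at the end of stage $t$. Write $E=E_t$, $F=E\circ E$ and $\delta=|F\setminus E|$. Reflexivity gives $E\subseteq F$.

*Columns.* For each $z$, the sets $A=Ez$ and $B=Fz$ satisfy the first hypothesis of Lemma 3. Summing (6) over $z$ gives
$$|C^+(F)\setminus F|\le\delta,\qquad |C^+(F)\setminus C^+(E)|\le2\delta,\qquad |E\setminus C^-(E)|\le4\delta. \tag{8}$$
Summing the bound of Lemma 1(a) gives
$$|C^-(F)\setminus C^-(E)|\le3\delta. \tag{9}$$

*Rows.* If $(z,z')\in E$, then $Ez\subseteq Fz'$. By Lemma 1(a), $(u,z)\in C^\pm(E)$ then implies $(u,z')\in C^\pm(F)$. For each $u$ and either sign, the sets $A=u\,C^\pm(E)$ and $B=u\,C^\pm(F)$ therefore satisfy the second hypothesis of Lemma 3.

With the plus sign, the first bound of that lemma, summed over $u$, gives $|F^+\setminus C^+(F)|\le2\delta$ by (8). Since $E^+\subseteq F^+$,
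$$|E^+\setminus F|\le|F^+\setminus C^+(F)|+|C^+(F)\setminus F|\le3\delta. \tag{10}$$
With the minus sign, the third bound of the lemma gives $|C^-(E)\setminus E^-|\le4\cdot3\delta$ by (9). Together with (8),
$$|E\setminus E^-|\le16\delta. \tag{11}$$

The two stated bounds follow from (5). The last assertion also counts the $\delta$ pairs of $F\setminus E$. $\square$

Theorem 2 also shows that min-transitivity is a stable property. Define $(G\circ G)(u,w)=\max_v\min\{G(u,v),G(v,w)\}$, so that $(G\circ G)_\alpha=G_\alpha\circ G_\alpha$. By (1), running GROW directly on the cuts of any valued relation $G$ gives a graded preorder $U$ with
$$\|U-G\|\le20\,\|G\circ G-G\|.$$

#### 4.2.3 Valued Relations

**Lemma 4** *The relations $P_t$ of Section 3 form a chain of partial orders. If $E_t$ is antisymmetric, then*
$$|E_t\setminus P_t|\le20\,\delta(E_t),\qquad |P_t\setminus(E_t\circ E_t)|\le3\,\delta(E_t).$$

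**Proof:** Each $P_t$ is the intersection of $R_t$ with the same linear order. This proves the first assertion and, by Theorem 2, the second bound.

Suppose that $(u,v)\in R_t$ and $(v,u)\notin R_t$. Then $vR_s\subseteq uR_s$ for all $s\ge t$, and the inclusion is strict for $s=t$. Hence $u$ precedes $v$, and $(u,v)\in P_t$.

It follows that every pair of $(E_t\cap R_t)\setminus P_t$ has its reverse in $R_t$. By antisymmetry, the reverse is not in $E_t$. The number of such pairs is thus at most $|R_t\setminus E_t|\le4\,\delta(E_t)$. Adding $|E_t\setminus R_t|\le16\,\delta(E_t)$ gives the first bound. $\square$

**Theorem 3** *For every valued relation $G$, FIT returns a graded preorder $U$ such that*
$$\|U-G\|\le21\,\|U^*-G\|$$
*for all graded preorders $U^*$. The antisymmetric variant returns a graded partial order $U$ such that $\|U-G\|\le25\,\|U^*-G\|$ for all graded partial orders $U^*$.*

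**Proof:** For $\alpha\in(\alpha_{t+1},\alpha_t]$, the cut of $G$ is $D_t$, and the cut of a candidate $U$ is $R_t$. Every candidate is therefore a graded preorder, and
$$\|U-G\|=\sum_t\omega_t|R_t\triangle D_t|.$$

Given $U^*$, let $p_t^*$ be the average of its cuts over $\alpha\in(\alpha_{t+1},\alpha_t]$. Every preorder satisfies (3), so these averages are feasible for the linear program. By (1), their objective value is $\|U^*-G\|$. The optimum of (2) is thus at most $\|U^*-G\|$.

Let $(p_t)$ be the optimal solution used by FIT, and draw $\theta$ uniformly from $(1/2,1]$. The resulting chain (4) is always one of those that FIT tries. Put
$$H_t=\{(u,v):p_t(u,v)\ge2\theta-1\}.$$
By (3), $E_t\circ E_t\subseteq H_t$. Theorem 2 gives
$$\begin{aligned}|R_t\triangle D_t|&\le|D_t\setminus E_t|+|H_t\setminus D_t|+|E_t\setminus R_t|+|R_t\setminus H_t|\\&\le|D_t\setminus E_t|+|H_t\setminus D_t|+19\,|H_t\setminus E_t|.\end{aligned} \tag{12}$$

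For a pair $e$ with $p_t(e)=p$,
$$\mathbb P(e\notin E_t)\le2(1-p),\qquad \mathbb P(e\in H_t)=p,\qquad \mathbb P(e\in H_t\setminus E_t)=\min\{p,1-p\}.$$
Its expected contribution to the right-hand side of (12) is at most $21(1-p)$ if $e\in D_t$, and at most $20p$ otherwise. Hence
$$\mathbb E\,|R_t\triangle D_t|\le21\,\|p_t-D_t\|.$$
Multiplying by $\omega_t$ and summing shows that some candidate has distance at most 21 times the optimum of (2).

If $U^*$ is a graded partial order, the averages $p_t^*$ also satisfy the additional constraint of the antisymmetric variant. That constraint and $\theta>1/2$ make every $E_t$ antisymmetric. Lemma 4 then gives (12) for $P_t$ with 23 in place of 19, and the factor becomes 25. $\square$

### 4.3 Risk Minimization

Fix an instance $x$. All probabilities and expectations in this section are conditional on $x$. The regret of the model for the pair $(u,v)$ is
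$$\varepsilon_{uv}=\mathbb E|G(u,v)-Y(u,v)|-\min_{c\in[0,1]}\mathbb E|c-Y(u,v)|.$$
It vanishes when the model predicts a median. The following result needs no assumption on the quality of the models.

**Theorem 4** *Let $U$ be the output of FIT on $G$. Then $\|U-Y\|\le22\,\|G-Y\|$ for every graded preorder $Y$. If $Y$ is a random graded preorder and $r^*$ is the smallest risk of any prediction, then*
$$\mathbb E\|U-Y\|\le22\Big(r^*+\sum_{u,v}\varepsilon_{uv}\Big).$$
*For graded partial orders $Y$ and the antisymmetric variant, both statements hold with 26 in place of 22.*

**Proof:** By Theorem 3 with $U^*=Y$,
$$\|U-Y\|\le\|U-G\|+\|G-Y\|\le22\,\|G-Y\|.$$
The sum over all pairs of $\min_c\mathbb E|c-Y(u,v)|$ is at most $r^*$. Hence $\mathbb E\|G-Y\|\le r^*+\sum_{u,v}\varepsilon_{uv}$. The antisymmetric case is identical. $\square$

If the models supply exact probabilities, no linear program is needed. Moreover, a single prediction is then within a constant factor of the optimum at every grade simultaneously.

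**Theorem 5** *Let $Y$ be a random graded preorder, fix grades $1\ge\alpha_1>\dots>\alpha_T>0$, and put $p_t(u,v)=\mathbb P(Y(u,v)\ge\alpha_t)$. Run GROW on the chain (4) with $\theta=2/3$. Then, for every $t$,*
$$\mathbb E\,|R_t\triangle Y_{\alpha_t}|\le59\min_{S\subseteq\mathcal L\times\mathcal L}\mathbb E\,|S\triangle Y_{\alpha_t}|.$$

**Proof:** The minimum equals $r_t=\sum_e\min\{p_t(e),1-p_t(e)\}$. Call a pair *uncertain* if $1/3\le p_t(e)<2/3$, and let $n$ be the number of uncertain pairs. Then $n\le3r_t$. Being an average of preorders, $p_t$ satisfies (3). All pairs of $E_t\circ E_t$ therefore have $p_t(e)\ge1/3$, and $\delta(E_t)\le n$.

The risk of $R_t$ exceeds $r_t$ by the sum of $|2p_t(e)-1|$ over the pairs on which $R_t$ takes the less likely value. Uncertain pairs contribute at most $n/3$ in total. Every other contributing pair lies in $E_t\setminus R_t$ or in $R_t\setminus(E_t\circ E_t)$, and by Theorem 2 there are at most $19n$ of these. The risk is thus at most $r_t+58n/3\le59r_t$. $\square$

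### 4.4 Connections with Hierarchical Clustering

A valued relation $U$ is a symmetric graded preorder exactly when $1-U$ is an ultrametric, with zero distances allowed. A small change to the algorithm covers this classical case too.

**Theorem 6** *For symmetric $G$, a symmetric graded preorder whose distance from $G$ is within a factor of 24 of the minimum over all symmetric graded preorders can be found in polynomial time.*

**Proof:** Require $p_t(u,v)=p_t(v,u)$ in the linear program, so that every $E_t$ is symmetric. Whenever GROW inserts a pair $(w,y)$, insert $(y,w)$ immediately after it, as part of the same batch. Each batch now merges two equivalence classes, so $R$ remains an equivalence relation.

In any scan, at most one of two opposite pairs can transfer charge. The forward and backward scans therefore agree after every batch.

Property (S) holds for the originally inserted pairs, with the same proof. For a reversed pair, apply it to the original pair with $W$ and $Z$ exchanged, and use the agreement of the two scans. Lemma 3 and the bounds (10) and (11) thus remain valid.

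We still have $E_t^-\subseteq R_t$, and every pair of $R_t$ lies in $E_t^+$ or has its reverse there. The constant 3 in Theorem 2 becomes 6, and the proof of Theorem 3 gives the factor $2+16+6=24$. $\square$

### 4.5 Inherent Limitations

#### 4.5.1 Preferences between Distant Labels

Theorem 2 allows $R_t$ to contain pairs outside $E_t\circ E_t$. This cannot be avoided, even if $E_t\circ E_t$ is replaced by any fixed power of $E_t$.

Take disjoint sets $V_0,\dots,V_h$ with $|V_i|=k^i$ and $k\ge2$. Let $E_t$ consist of the diagonal and of the sets $V_{i-1}\times V_i$ for $1\le i\le t$. Then $\delta(E_t)\le2k^{2t-2}$, whereas $|V_{t-1}\times V_t|=k^{2t-1}$.

Suppose that a chain of preorders satisfies $|E_t\setminus R_t|\le K\delta(E_t)$ for all $t$. Choose $v_i\in V_i$ independently and uniformly. The pair $(v_{t-1},v_t)$ is missing from $R_t$ with probability at most $2K/k$. For $k>2Kh$, some choice has all its consecutive pairs in $R_h$. Hence $R_h$ relates two labels whose distance in $E_h$ is $h$.

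#### 4.5.2 Hardness of Approximation

For rankings under Kendall's distance, the second step of pairwise learning has a polynomial-time approximation scheme (Kenyon-Mathieu and Schudy, 2007). This does not carry over once incomparability is allowed.

**Theorem 7** *Unless P = NP, neither version of the problem in Figure 1 has a polynomial-time approximation scheme, even if $G$ has values in $\{0,1\}$.*

**Proof:** We use the fact that unweighted Max-Cut has no such scheme unless P = NP (Håstad, 2001). Take a graph with $n$ edges and maximum cut size $c\ge n/2$. Replace each edge $\{u,v\}$ by two directed paths of length three, one from $u$ to $v$ and one from $v$ to $u$, with new inner vertices. Let $G$ consist of these $6n$ arcs and the diagonal.

Call a set of arcs *separated* if no two of its arcs are consecutive. Together with the diagonal, a separated set is a partial order. A cut of size $c'$ gives a separated set of size $2n+c'$: take the first and last arcs of each path that leads from the first side to the second, and the middle arc of every other path.

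Conversely, a separated set contains two arcs of the path from $u$ to $v$ only if $u$ is a tail of one of its arcs and $v$ is not. A separated set of size $2n+c'$ therefore gives a cut of size at least $c'$.

Now let $U$ be a graded preorder with $\|U-G\|=k$. By (1), some relation $R=U_\alpha$ has $|R\triangle G|\le k$. Each directed path of length two whose arcs all remain in $R$ forces an inserted pair, and distinct such paths force distinct pairs. Discard all inserted pairs, and delete one arc of each such path instead. This leaves a separated set of size at least $6n-k$, and hence a cut of size at least $4n-k$.

The optimum of both versions is thus $4n-c$. A $(1+\varepsilon)$-approximation would give a cut of size at least $c-\varepsilon(4n-c)\ge(1-7\varepsilon)c$. $\square$

## 5. Related Work

The closest earlier results concern symmetric relations. Ailon and Charikar (2011) used the linear program on which FIT is based to obtain an $\mathcal O(\log m\log\log m)$ approximation for ultrametric fitting in $\ell_1$. Cohen-Addad et al. (2024) gave the first constant factor, and An et al. (2025) reduced it to 25.7846. Their algorithms also work from the strongest relations to the weakest. They tolerate outlying members of a cluster as long as these are outnumbered by its core. The two-to-one ratio of charges in our scans serves a similar purpose without referring to clusters. Also in the symmetric setting, Yim (2026) bounds the distance to an ultrametric in terms of average hyperbolicity.

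For asymmetric relations without grades, Wakabayashi (1998) and Weller et al. (2012) established NP-hardness. Irmai et al. (2025) give a 4-approximation for finding a preorder of maximum value. That objective differs from ours, and the guarantee does not bound the number of disagreements relative to the optimum.

For valued relations, a standard tool is the transitive closure (Naessens et al., 2002). It also underlies the directed single linkage method of Carlsson et al. (2014). In preference learning, Cheng et al. (2010) predict partial orders by thresholding a valued relation and closing the result transitively.

Two familiar ideas enter Lemma 1. The monotone response of a greedy matching to the addition or removal of vertices is known from online matching (Karp et al., 1990). The observation that order-preserving maps that conserve mass are nonexpansive in $\ell_1$ is due to Crandall and Tartar (1980).

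## 6. Conclusions

We have shown that pairwise learning extends to preferences with ties, incomparability and arbitrarily many degrees of strength, at the price of a constant factor in $\ell_1$ loss. The pairwise models can be trained independently, and transitivity can be restored afterwards in polynomial time. The underlying reason is Theorem 2: a growing relation can be followed by a growing preorder whose error is proportional to the current defect.

Several questions remain. The best approximation factor lies somewhere between the bounds of Theorems 3 and 7. Our analysis relies on the decomposition (1) and does not cover the squared loss or the number of changed entries. Finally, the running time is a high polynomial, and we have not evaluated the algorithm empirically.
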